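\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LATE}{\operatorname{LATE}}
\newcommand{\ATE}{\operatorname{ATE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large\bfseries Elementary Proofs of Sharp Bounds\\ under Violations of Causal Assumptions\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A natural sensitivity analysis lets a causal assumption fail for a limited share of the population. \citet{D} shows that, in discrete models, polynomial programs give the resulting sharp bounds, and solves these programs for instrumental variables and for confounding. The general theorem rests on an imported finite representation of causal models, and the instrumental variable formulas rest on computer enumeration of polytopes. This paper gives short, self-contained proofs of the general theorem and of all four closed-form theorems. The general theorem follows from a linear dependence, a variance bound, and compactness of the simplex. The instrumental variable bounds follow from counting potential outcomes and arranging intervals on a line. The confounding bounds follow from one inequality and the concavity of one function. No hypothesis is added and no computer calculation is used.
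\end{abstract}

\section{Introduction}

An identifying assumption may be plausible for most units in a study without being plausible for all of them. In a get-out-the-vote experiment, a few recipients may stay home because they resent the mailing, and a few may still be moved by it at the next election. The first group violates monotonicity and the second violates the exclusion restriction. A researcher would then like to know which effects remain possible when such groups are small.

\citet{D} answers this question in five theorems. The main one, Theorem~1, says that fixing or capping the share of violators gives a polynomial program whose values are exactly the identified set. Theorems~2--5 solve the program in standard designs. Checking the proofs takes considerable work. Theorem~1 invokes three results of \citet{DFKMS}, among them the fact that arbitrary disturbances can be replaced by finite ones. Theorems~2, 3 and 4(ii) are established by symbolic computation on linear programs with 16 and 48 principal strata. Theorem~5 takes several pages and four auxiliary theorems.

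In this paper, I prove all five theorems directly, keeping their numbering. First, Section~\ref{sec:theory} treats the main theorem, including the finite representation behind it. The idea is to write down one finite model at the outset. The set of distributions it generates is compact, so an arbitrary causal model need only be approximated, and a random sample of its disturbances does that. Second, Section~\ref{sec:scenarios} treats the closed forms. For instrumental variables, I express the complier effect as a count of the potential outcomes with $Y(z,a)\neq a$. The 48-stratum program then reduces to three inequalities and one construction. The proofs are in Appendices~\ref{app:general} and~\ref{app:scenarios}.

\section{Related Literature}

The theorems proved here are due to \citet{D}; this paper concerns their proofs. Finite representations of causal models go back to \citet{BP} for instrumental variables and to \citet{Evans} for a larger class of graphs. The closest precursor of my argument, and the simplest general one I know, is that of \citet{RGW}, which \citet{ZTB} extend to counterfactual distributions. It integrates out all disturbances but one and applies Carath\'eodory's theorem to the barycenter of the resulting set. That set need not be closed, and \citet[Appendix~A]{RGW} handle this by a separate induction on dimension. The structural functions remain unknowns, and closedness of the model is deduced at the end. I reverse the order. Closedness comes first, which removes the barycenter theorem and the induction, and the structural functions are fixed, as Theorem~\ref{thm:main} requires. Two ingredients are borrowed. The elimination of a state by linear dependence is Carath\'eodory's. Averaging over independent copies of each latent variable appears in the inflation method \citep{NW}, and the variance bound is the usual one for such averages \citep{Hoeffding}.

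For instrumental variables with a given share of defiers, the decomposition by compliance type is due to \citet{RR}; see also \citet{HLM} and \citet{Noack}. My proof of Theorem~\ref{thm:nd} is a short version of that decomposition. \citet{KR} bound the share of always-takers and never-takers with a direct effect by a discrepancy between outcome distributions, and I use the binary case of this idea. \citet{Semenova} also studies linear programs with a cap on the share of violating types. I know of no earlier proof of Theorem~\ref{thm:er} that avoids computation.

Finally, the confounding mixture is that of \citet{BK}, without their restrictions on component membership. The extremal distributions use trimming in the manner of \citet{HM}. Fixing the treatment allocation and then using piecewise concavity is the strategy of \citet{D}, which I condense.

\section{Preliminaries}

\subsection{Notation}

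Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Fix an acyclic graph on finite-valued variables $V_1,\dots,V_J$ with independent root disturbances $U_1,\dots,U_K$. As usual, every variable has a disturbance; let $K_j\neq\varnothing$ index those pointing to $V_j$. A finite latent indicator can be listed among the $V_j$ and left out of the data.

A \emph{response function} for $V_j$ assigns a value of $V_j$ to each value of its parents among the $V$'s. Let $\mathcal R$ be the finite set of $J$-tuples of response functions. A data generating process (DGP) consists of distributions for the $U_k$, on arbitrary spaces, and a measurable map
\[
R=\rho(U_1,\dots,U_K)\in\mathcal R
\]
whose $j$th coordinate depends only on $(U_k:k\in K_j)$. I call the distribution $Q$ of $R$ the \emph{law} of the DGP. Recursive substitution computes every potential outcome from $R$, and every entry of $R$ is a potential outcome. Thus $Q$ is equivalent to the joint distribution of the potential outcomes. The observed distribution $P_V$, the assumptions imposed beyond the graph, and the estimand $\mathcal E$ are all expressed in terms of $Q$.

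\section{Theory for Natural Sensitivity Analyses}
\label{sec:theory}

\subsection{Perturbation and sensitivity functions}

An \emph{individual-level constraint} $C_\lambda$ requires $P(\V_\lambda)=0$, where $\V_\lambda$ is a fixed event defined by the potential outcomes, such as being a defier. Call a DGP \emph{compatible} if it reproduces $P_V$, satisfies every assumption other than $C_\lambda$, and leaves $\mathcal E$ defined.

\begin{definition}[Perturbation and sensitivity functions]
The set $f(\theta)$ consists of the values of $\mathcal E$ over compatible DGPs with $P(\V_\lambda)=\theta$. The set $g(\theta^{\max})$ is defined in the same way with $P(\V_\lambda)\leq\theta^{\max}$. For a scalar estimand, the sharp bounds are the infimum and supremum of these sets.
\end{definition}

\subsection{Individual-level relaxations}

The sets $f$ and $g$ range over all disturbance spaces and all maps $\rho$. A program has finitely many variables. The following notion connects the two.

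\begin{definition}[Finite canonical model]
A finite canonical model is a fixed choice of finite state spaces $\mathcal S(U_k)$ and of a map $\rho$ respecting the graph, such that the law of every DGP is obtained by some choice of the probabilities $p_{k,u_k}=P(U_k=u_k)$. The states are the generalized principal strata.
\end{definition}

\begin{lemma}[Finite representation]
\label{lem:finite}
Every graph has a finite canonical model.
\end{lemma}

Take any finite canonical model. Let $\eta$ list the $p_{k,u_k}$ and any auxiliary variables used to encode the assumptions or the estimand, such as a variable standing for a ratio. Let $\mathcal H_0(P_V)$ be the set of $\eta$ that satisfy the probability axioms, the data constraints, the auxiliary constraints and every assumption other than $C_\lambda$, and for which $\mathcal E$ is defined. Let $I_\lambda(u)$ indicate that the cell $\{U=u\}$ lies in $\V_\lambda$.

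\begin{theorem}[Individual-level sensitivity]
\label{thm:main}
Let $C_\lambda$ be an individual-level constraint.
\begin{enumerate}[label=(\roman*)]
\item The share of violators is the polynomial
\[
P_\eta(\V_\lambda)=\sum_{u}I_\lambda(u)\prod_{k=1}^Kp_{k,u_k}.
\]
\item For $\theta,\theta^{\max}\in[0,1]$, the images under $\mathcal E$ of
\[
\{\eta\in\mathcal H_0(P_V):P_\eta(\V_\lambda)=\theta\}
\quad\text{and}\quad
\{\eta\in\mathcal H_0(P_V):P_\eta(\V_\lambda)\leq\theta^{\max}\}
\]
are $f(\theta)$ and $g(\theta^{\max})$, and $g(\theta^{\max})=\bigcup_{0\leq\theta\leq\theta^{\max}}f(\theta)$. When either program is feasible, the infimum and supremum of a scalar estimand over it are the sharp bounds.
\end{enumerate}
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:general}.

\section{Sensitivity Analysis in Standard Scenarios}
\label{sec:scenarios}

I state the closed forms as the proofs produce them. Appendix~\ref{app:dictionary} checks that they equal the longer expressions in \citet{D}.

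\subsection{Instrumental Variables}

Let the instrument $Z$, treatment $A$ and outcome $Y$ be binary, with $Z$ jointly independent of all $A(z)$ and $Y(z,a)$. Write $w_z=P(Z=z)\in(0,1)$ and $p_{ya}^z=P(Y=y,A=a\mid Z=z)$. Let $C=\{A(1)>A(0)\}$ be the compliers. If the share of defiers is $d$, then
\[
c=P(C)=P(A=1\mid Z=1)-P(A=1\mid Z=0)+d.
\]
Assume $c>0$, and let $\LATE=\E[Y(Z,1)-Y(Z,0)\mid C]$. For $a=0,1$, put
\[
m_a=(c-p_{aa}^a)_+,\qquad e_a=p_{1-a,a}^a-p_{1-a,a}^{1-a}.
\]
Replacing $Y$ by $1-Y$ negates the LATE and preserves the assumptions and violation events. Each sharp lower bound is therefore minus the sharp upper bound evaluated with $p_{1-y,a}^z$ in place of $p_{ya}^z$. I write $l$ for the function obtained from $u$ in this way, and state the upper bounds.

\begin{theorem}[Perturbation bounds for monotonicity violations]
\label{thm:nd}
Suppose exclusion holds and the share of defiers is a feasible value $d$. The sharp upper bound on the LATE is $u_{\mathrm{ND}}(d)/c$, where
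\[
u_{\mathrm{ND}}(d)=c-\max\{m_0,e_0\}-\max\{m_1,e_1\}.
\]
\end{theorem}

Next, let $\V=\{Y(0,a)\neq Y(1,a)\text{ for some }a\}$ be the event that exclusion fails. Label the instrument values $i$ and $j$ so that $w_i\leq w_j$.

\begin{theorem}[Perturbation bounds for exclusion violations]
\label{thm:er}
Suppose there are no defiers and $P(\V)$ is a feasible value $\theta$. Define
\[
u_{\mathrm{ER}}(\theta)=c-\sum_{z=0}^1w_z\max\{m_z,\ |e_0|+|e_1|-\theta\}.
\]
The sharp upper bound on the LATE is
\[
\frac1c\min\bigl\{u_{\mathrm{ER}}(\theta),\ c-w_i(\theta+c-1)-(w_j-w_i)m_j\bigr\}.
\]
\end{theorem}

\begin{theorem}[Natural sensitivity bounds for IV violations]
\label{thm:iv}
Consider either relaxation with the share of violators capped at $\theta^{\max}$, and suppose the resulting model is nonempty.
\begin{enumerate}[label=(\roman*)]
\item For monotonicity, let $\mathcal D$ be the set of feasible $d\leq\theta^{\max}$ with $c=c(d)>0$. Let $\mathcal B$ consist of its endpoints and of the points in it where two nonparallel affine terms of $l_{\mathrm{ND}}$, or of $u_{\mathrm{ND}}$, cross. The sharp bounds are $\min_{d\in\mathcal B}l_{\mathrm{ND}}(d)/c(d)$ and $\max_{d\in\mathcal B}u_{\mathrm{ND}}(d)/c(d)$, with a one-sided limit at an excluded endpoint.
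\item For exclusion, the sharp bounds are $l_{\mathrm{ER}}(\theta^{\max})/c$ and $u_{\mathrm{ER}}(\theta^{\max})/c$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:iv}. They do not require the data to be compatible with the unrelaxed model.

\subsection{Classic Confounding}

Let $A$ and $Y$ be binary, with $p_{ay}=P(A=a,Y=y)$. A latent binary $H$ has $P(H=1)=\theta\in[0,1]$, and the only assumption is that $A$ is independent of $(Y(0),Y(1))$ given $H=0$. Put $s=1-\theta$ and $t_a=P(H=0,A=a)$, so that $t_0+t_1=s$. For $x\geq0$ and $t\in[0,s]$, define
\[
\phi_x(t)=\begin{cases}0,&t\leq x,\\ (s-t)(1-x/t),&t>x,\end{cases}
\]
and let $L_{ay}(t)=p_{ay}+\phi_{p_{a,1-y}}(t)$ and $U_{ay}(t)=1-L_{a,1-y}(t)$.

\begin{theorem}[Natural sensitivity bounds under confounding]
\label{thm:uc}
The feasible range of $t_a$ is
\[
[t_a^-,t_a^+]=\bigl[(P(A=a)-\theta)_+,\ \min\{s,P(A=a)\}\bigr].
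\]
At fixed $t_a$, the sharp bounds on $P(Y(a)=y)$ are $L_{ay}(t_a)$ and $U_{ay}(t_a)$. Over all allocations, they are the minimum of $L_{ay}$ and the maximum of $U_{ay}$ on $\{t_a^-,t_a^+\}$. The sharp bounds on $\ATE=\E[Y(1)-Y(0)]$ are
\[
\min_{t\in\mathcal B_L}\{L_{11}(t)-U_{01}(s-t)\}
\quad\text{and}\quad
\max_{t\in\mathcal B_U}\{U_{11}(t)-L_{01}(s-t)\},
\]
where
\[
\mathcal B_L=\{t_1^-,t_1^+,p_{10},s-p_{01}\}\cap[t_1^-,t_1^+],\qquad
\mathcal B_U=\{t_1^-,t_1^+,p_{11},s-p_{00}\}\cap[t_1^-,t_1^+].
\]
The overall bounds are the same under $P(H=1)\leq\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:uc}.

\section{Conclusion}

The five theorems of \citet{D} can be verified by hand, with no appeal to earlier results on automated causal bounds. The finite model constructed for Lemma~\ref{lem:finite} is very large and is meant for the proof. For computation one would use a smaller canonical model, to which Theorem~\ref{thm:main} applies equally. The direct argument also explains why fixing the share of exclusion violators can give narrower bounds than capping it. Once that share exceeds $1-c$, some compliers must be violators, and a violator cannot have a treatment effect of one under both instrument values.

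\appendix

\section{General Sensitivity Theory}
\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
\emph{The model.} Let $N=|\mathcal R|$. A \emph{table} is a map $\tau:[N]^K\to\mathcal R$ whose $j$th coordinate $\tau_j$ depends only on the arguments indexed by $K_j$. There are finitely many tables. Let a state of $U_k$ be a pair $(\tau^k,i_k)$ of a table and an index in $[N]$, and let each variable consult the table of its first disturbance:
\[
R_j=\tau_j^{\min K_j}(i_1,\dots,i_K).
\]
This depends only on the disturbances in $K_j$, so it respects the graph. The set $\mathcal Q\subset\mathbb R^N$ of laws that this model generates is a continuous image of a product of simplices, hence compact. It contains the law of every DGP with at most $N$ states per disturbance: let every $\tau^k$ equal the table of that DGP with probability one.

\emph{Finite DGPs.} Suppose a DGP with law $Q$ has finite state spaces, and some $U_k$ has more than $N$ states. Let $Q_u$ be the law of $R$ when $U_k$ is fixed at $u$. By independence, $Q=\sum_up_{k,u}Q_u$. The vectors $Q_u\in\mathbb R^N$ satisfy a nontrivial relation $\sum_u\gamma_uQ_u=0$, and summing coordinates gives $\sum_u\gamma_u=0$. Replace $p_{k,u}$ by $p_{k,u}-t\gamma_u$, where $t=\min_{\gamma_u>0}p_{k,u}/\gamma_u$. The new weights are probabilities, they give the same $Q$, and one of them is zero. Delete that state and repeat. This shows $Q\in\mathcal Q$.

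\emph{Arbitrary DGPs.} Given any DGP with law $Q$, draw $n$ copies $U_k^1,\dots,U_k^n$ of each disturbance, all independently, and set
\[
\widehat Q(r)=n^{-K}\sum_{i\in[n]^K}\one\{\rho(U_1^{i_1},\dots,U_K^{i_K})=r\},\qquad r\in\mathcal R.
\]
For every draw, $\widehat Q$ is the law of a finite DGP whose disturbances are uniform indices $i_k$. Thus $\widehat Q\in\mathcal Q$. Each summand has mean $Q(r)$. The summands for $i$ and $i'$ are independent unless $i_k=i_k'$ for some $k$, which holds for at most a fraction $K/n$ of the pairs. Hence $\operatorname{Var}\widehat Q(r)\leq K/n$, and
\[
\operatorname{dist}(Q,\mathcal Q)^2\leq\E\|\widehat Q-Q\|^2\leq NK/n.
\]
Since $n$ is arbitrary and $\mathcal Q$ is closed, $Q\in\mathcal Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cells $\{U=u\}$ are disjoint and have probabilities $\prod_kp_{k,u_k}$. Summing gives (i), and likewise makes every coordinate of $Q$ a polynomial in $\eta$.

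A finite canonical model, which exists by Lemma~\ref{lem:finite}, generates exactly the laws of the DGPs on the graph. Compatibility, $P(\V_\lambda)$ and $\mathcal E$ depend only on the law. The two programs therefore have images $f(\theta)$ and $g(\theta^{\max})$, and so the same infima and suprema as those sets. The union formula follows by grouping DGPs according to $P(\V_\lambda)$.
\end{proof}

\section{Results for Standard Sensitivity Scenarios}
\label{app:scenarios}

In the constructions below, the population is a unit interval, so any group can be split in any proportions.

\subsection{Simple confounding}
\label{app:uc}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Moving an independently chosen share of $\{H=0\}$ into $\{H=1\}$ preserves the data, the estimands and unconfoundedness given $H=0$. It therefore suffices to treat $P(H=1)=\theta$. Relabeling $Y$ exchanges lower and upper bounds, so it suffices to treat lower bounds. The conditions $0\leq t_a\leq P(A=a)$ for both $a$, with $t_0+t_1=s$, give the stated range.

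\emph{Validity.} Let $\mu=P(Y(a)=y\mid H=0)$, with $\mu=0$ if $s=0$. Unconfoundedness gives
\[
P(Y(a)=y)\geq p_{ay}+(s-t_a)\mu
\qquad\text{and}\qquad
t_a(1-\mu)\leq p_{a,1-y}.
\]
Together with $\mu\geq0$, these imply $P(Y(a)=y)\geq L_{ay}(t_a)$.

\emph{Attainment.} Fix an allocation in the stated range and target values $y_0,y_1$. In each observed arm $A=a$, assign mass $t_a$ to $H=0$, taking units with $Y\neq y_a$ first. The share $\mu_a$ of these units with $Y=y_a$ is $(1-p_{a,1-y_a}/t_a)_+$; put $\mu_a=0$ if $t_a=0$. For units with $A\neq a$, set the missing outcome $Y(a)$ to $y_a$ independently with probability $\mu_a$ if $H=0$, and to $1-y_a$ if $H=1$. In either arm of $\{H=0\}$, the two potential outcomes are then independent and equal their targets with probabilities $\mu_0$ and $\mu_1$. So unconfoundedness holds, and $P(Y(a)=y_a)=L_{ay_a}(t_a)$ for both $a$ at once. Since $\ATE=P(Y(1)=1)+P(Y(0)=0)-1$, its minimum at $t_1=t$ is
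\[
L_{11}(t)-U_{01}(s-t)=p_{11}+p_{00}-1+\phi_{p_{10}}(t)+\phi_{p_{01}}(s-t).
\]

\emph{Optimizing the allocation.} The function $\phi_x$ is nonnegative and vanishes for $t\leq x$. It is concave on $[x,s]$, where it equals $s+x-t-sx/t$. (For $x=0$ it is $s-t$ with the value at $t=0$ lowered to zero, which is still concave.) Its minimum over an interval is thus at an endpoint: either it vanishes at the left endpoint, or it is concave throughout. For the ATE, the points of $\mathcal B_L$ cut $[t_1^-,t_1^+]$ into closed intervals on which both $\phi$ terms are concave. The minimum is therefore attained in $\mathcal B_L$.
\end{proof}

\subsection{Instrumental variable models}
\label{app:iv}

Call $M_{za}=\{Y(z,a)\neq a\}$ a \emph{miss}. Then $Y(z,1)-Y(z,0)=1-\one_{M_{z0}}-\one_{M_{z1}}$, so
\begin{equation}
\label{eq:count}
c\cdot\LATE=c-w_0\kappa_0-w_1\kappa_1,
\qquad
\kappa_z=P(C\cap M_{z0})+P(C\cap M_{z1}).
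\end{equation}
Let $D$ be the defiers and $T_a=\{A(0)=A(1)=a\}$. Once $d$ is fixed, the treatment probabilities determine $c$ and $n_a=P(T_a)=P(A=a\mid Z=a)-c$. Put $\alpha_a=p_{1-a,a}^a$, $\beta_a=p_{1-a,a}^{1-a}$ and $b_a=P(C\cap M_{aa})$. The remaining data constraints are
\begin{equation}
\label{eq:data}
\alpha_a=b_a+P(T_a\cap M_{aa}),
\qquad
\beta_a=P(D\cap M_{1-a,a})+P(T_a\cap M_{1-a,a}),
\end{equation}
for $a=0,1$. In this notation, $e_a=\alpha_a-\beta_a$ and $m_a=(\alpha_a-n_a)_+$. In particular $b_a\geq m_a$.

\begin{proof}[Proof of Theorem~\ref{thm:nd}]
Under exclusion, $M_{0a}=M_{1a}$. Thus $c\cdot\LATE=c-b_0-b_1$, and the same number $x_a=P(T_a\cap M_{aa})$ appears in both equations of \eqref{eq:data}. Since $x_a\leq\min\{\alpha_a,\beta_a,n_a\}$, we have $b_a\geq\max\{m_a,e_a\}$. To attain equality, start from any feasible DGP, raise $x_a$ to this minimum, and lower the masses of $M_{aa}$ in $C$ and in $D$ by the same amount. These masses stay nonnegative and \eqref{eq:data} is preserved. The changes for $a=0$ and $a=1$ involve different potential outcomes, so both can be made.
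\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:er} and~\ref{thm:iv}(ii)]
To cover both statements, impose $\theta_-\leq P(\V)\leq\theta_+$, and suppose this is feasible. Put
\[
r=|e_0|+|e_1|-\theta_+,\qquad \sigma=\theta_--(1-c).
\]
I show that
\begin{equation}
\label{eq:min}
\min\,(w_0\kappa_0+w_1\kappa_1)
=\max\Bigl\{\sum_zw_z\max\{m_z,r\},\ \ w_i\sigma+(w_j-w_i)m_j\Bigr\}.
\end{equation}
By \eqref{eq:count}, the case $\theta_-=\theta_+$ is Theorem~\ref{thm:er}. If $\theta_-=0$, then $\sigma\leq0$ and the first entry dominates, which is Theorem~\ref{thm:iv}(ii).

\emph{Validity.} Let $v=P(C\cap\V)$. By \eqref{eq:data} with no defiers, the masses of $M_{aa}$ and $M_{1-a,a}$ in $T_a$ differ by $|e_a-b_a|$. These events agree outside $\V$, so
\begin{equation}
\label{eq:budget}
\theta_+\geq v+|e_0-b_0|+|e_1-b_1|.
\end{equation}
For the same reason, $P(C\cap M_{1-a,a})\geq b_a-v$. Also, every violator has at least one miss, and the noncompliers have total mass $1-c$. Hence
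\[
\kappa_z\geq b_z\geq m_z,\qquad
\kappa_z\geq b_0+b_1-v\geq r,\qquad
\kappa_0+\kappa_1\geq v\geq\sigma.
\]
The first two inequalities give the first entry of \eqref{eq:min}. The first and third give the second entry, because $w_0\kappa_0+w_1\kappa_1=w_i(\kappa_0+\kappa_1)+(w_j-w_i)\kappa_j$.

\emph{Attainment: noncompliers.} Let $\bar b_a=\min\{c,(e_a)_+\}$, the point of $[0,c]$ nearest to $e_a$. Since $\beta_a\leq n_a$ and $m_a\leq c$, we have $m_a\leq\bar b_a$. Applying \eqref{eq:budget} to any feasible DGP gives $\theta_+\geq\sum_a(|e_a|-\bar b_a)$, that is, $r\leq\bar b_0+\bar b_1$. We can therefore choose $b_a\in[m_a,\bar b_a]$ with
\[
b:=b_0+b_1=\max\{r,m_0+m_1\}.
\]
Either $b_a=m_a$ for both $a$, or $b=r$. In both cases $b_a\leq\max\{m_a,r\}$.

Within $T_a$, take $M_{aa}$ and $M_{1-a,a}$ to be nested, with masses $\alpha_a-b_a$ and $\beta_a$. Both masses lie in $[0,n_a]$, and \eqref{eq:data} holds. This creates violators of total mass
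\[
\nu=\sum_a(|e_a|-b_a)=\theta_++r-b\leq1-c.
\]
On $T_a$, the outcomes $Y(0,1-a)$ and $Y(1,1-a)$ enter neither the data nor the LATE. Using them, the mass of violating noncompliers can be set to any value in $[\nu,1-c]$. So the constraint on $P(\V)$ can be met whenever the mass $v$ of violating compliers satisfies $\sigma\leq v\leq\theta_+-\nu=b-r$. Choose
\[
v=\max\bigl\{\sigma,\ \min\{c,b-r_+\}\bigr\}.
\]
Since $\sigma\leq\theta_+-\nu$, $\sigma\leq c$ and $b\geq r_+$, this value lies in both $[\sigma,b-r]$ and $[0,c]$.

\emph{Attainment: compliers.} Identify $C$ with $[0,c)$ and let $W=[0,v)$. Within $C$, let $M_{00}=[0,b_0)$, let $M_{11}$ be the interval of length $b_1$ ending at $\max\{v,b_1\}$, and let $M_{1-a,a}=M_{aa}\setminus W$. The last set has mass $(b_a-v)_+$.

If $v\leq b$, then $M_{00}$ and $M_{11}$ cover $W$, so the violating compliers are exactly $W$. The choice of $v$ gives $b-v\leq\max\{b-c,r_+\}$, and $b-c\leq b_z$. Therefore
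\[
\kappa_z=b_z+(b_{1-z}-v)_+=\max\{b_z,b-v\}\leq\max\{m_z,r\},
\]
and the first entry of \eqref{eq:min} is attained.

If $v>b$, then $v=\sigma$. Also $r\leq b-v<0$, so $b_a=m_a$. Add the uncovered part $[b_0,v-b_1)$ of $W$ to $M_{ij}$, which is never observed for compliers. The violating compliers are again exactly $W$. Now $\kappa_j=m_j$ and $\kappa_i=\sigma-m_j$, and the second entry of \eqref{eq:min} is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iv}(i)]
The distributions of $(A(0),A(1),Y(0),Y(1))$ that reproduce the data form a compact convex set, on which $d$ is linear. So $\mathcal D$ is an interval, closed except possibly where $c(d)=0$. Between consecutive points of $\mathcal B$, the numerators are affine in $d$. Each ratio then has the form $\gamma+\delta/c(d)$ and is monotone. It also lies in $[-1,1]$, so its one-sided limits exist. Its extrema thus occur on $\mathcal B$, and Theorem~\ref{thm:nd} gives sharpness.
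\end{proof}

\subsection{Agreement with the original formulas}
\label{app:dictionary}

Let $\Delta=P(Y=1\mid Z=1)-P(Y=1\mid Z=0)$. The definitions give
\[
c-e_a=p_{aa}^a-p_{aa}^{1-a}+d,\qquad c-e_0-e_1=\Delta+d.
\]

For Theorem~\ref{thm:nd}, $\max\{m_a,e_a\}=\max\{0,c-p_{aa}^a,e_a\}$. So $u_{\mathrm{ND}}$ is the smallest entry of the following array, in which each entry is $c$ minus its row and column labels:
\[
\begin{array}{c|ccc}
&0&c-p_{11}^1&e_1\\\hline
0&c&p_{11}^1&p_{11}^1-p_{11}^0+d\\
c-p_{00}^0&p_{00}^0&1-p_{10}^0-p_{01}^1-d&P(Y=0\mid Z=0)-p_{01}^1\\
e_0&p_{00}^0-p_{00}^1+d&P(Y=1\mid Z=1)-p_{10}^0&\Delta+d
\end{array}
\]
These are the nine affine terms in \citet{D}.

For Theorem~\ref{thm:er}, the coefficient of $w_z$ in $u_{\mathrm{ER}}(\theta)$ is the minimum of $c$, $p_{zz}^z$ and the four numbers $c\pm e_0\pm e_1+\theta$. By \eqref{eq:budget}, $e_0+e_1+\theta\geq0$, so the one with two plus signs is redundant. The other three are the original terms
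\[
\Delta+\theta,\qquad
p_{00}^0-p_{01}^0-p_{00}^1+p_{01}^1+\theta,\qquad
p_{10}^0-p_{11}^0+p_{11}^1-p_{10}^1+\theta.
\]
Expanding $m_j$ in the second entry of the sharp bound gives the two remaining original terms,
\[
w_jc+w_i(1-\theta)
\qquad\text{and}\qquad
w_ic+(w_j-w_i)p_{jj}^j+w_i(1-\theta).
\]
In both theorems, relabeling $Y$ and changing sign gives the original lower-bound terms.

For Theorem~\ref{thm:uc}, $L_{ay}$ is the original lower bound. For $t>0$,
\[
U_{ay}(t)=1-p_{a,1-y}-\phi_{p_{ay}}(t)
=\theta+t-p_{a,1-y}+\min\{s-t,\ (s-t)p_{ay}/t\},
\]
which is the original upper bound. At $t=0$ the two functions equal $p_{ay}$ and $1-p_{a,1-y}$, matching the original boundary convention.

\end{document}
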